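\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\def\x{\mathbf{x}}\def\a{\mathbf{a}}\def\u{\mathbf{u}}\def\z{\mathbf{z}}
\def\X{\mathbf{X}}\def\A{\mathbf{A}}\def\K{\mathbf{K}}\def\W{\mathbf{W}}
\def\R{\mathbb{R}}\def\V{\mathscr{V}}\def\cH{\mathcal{H}}\def\cL{\mathcal{L}}
\def\poly{\mathrm{poly}}\def\Res{\operatorname{Res}}

\title[Quantifier elimination for chance-constraints]{Quantifier elimination for distributionally robust polynomial chance-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\X^*_\varepsilon\subset\R^n$ be the set of decisions $\x$ that satisfy given polynomial inequalities in $(\x,\omega)$ with probability greater than $1-\varepsilon$, under every mixture of a family of laws such as the Gaussians with mean and covariance in a semi-algebraic set. We show that the probability and the ambiguity can both be eliminated. A deterministic algorithm computes a quantifier-free semi-algebraic description of sets $\W_\varepsilon$ with
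\[\X^*_{\varepsilon-\delta}\,\subset\,\W_\varepsilon\,\subset\,\X^*_\varepsilon\qquad\text{for all }\varepsilon.\]
Its running time is singly exponential in the dimension, and polynomial in the number of constraints, their degrees, their bit size and $\log(1/\delta)$. Up to this tolerance, distributionally robust chance-constrained polynomial programs in fixed dimension can therefore be solved globally in polynomial time, without convexity. The key result is that the Gaussian measure of a semi-algebraic set is uniformly within $\delta$ of a single rational function of its normalized coefficients, of degree polylogarithmic in $1/\delta$. This function comes from a least-squares problem built on Stokes constraints. The elimination can be iterated. This solves multistage problems and determines which sparsity patterns allow polynomial time when the dimension of the noise is unbounded.
\end{abstract}
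\maketitle

\section{Introduction}

\subsection*{Motivation}
Suppose that a decision $\x\in\X\subset\R^n$ is subject to polynomial inequalities $f_j(\x,\omega)>0$, $j=1,\ldots,s$, which involve a noise $\omega\in\R^p$. Since Charnes and Cooper \cite{CC}, a basic aim of chance-constrained programming has been to find a \emph{deterministic equivalent}. This is an explicit description, free of $\omega$, of the decisions that are feasible with probability greater than $1-\varepsilon$.

When feasibility is required for \emph{all} $\omega$, the question has a general answer. Quantifier elimination produces such a description in singly exponential time, which is polynomial in fixed dimension \cite{Renegar,BPR}. We ask for the same when ``for all $\omega$'' is replaced with ``with probability greater than $1-\varepsilon$''.

The closest work is that of Lasserre and Weisser \cite{LW}, which builds on \cite{JAL,Lchance}. They construct inner approximations of the feasible set by semidefinite programming and prove convergence in volume. They give no rate, note that their scheme yields no outer approximation, and ask whether sparsity can be exploited. For the related volume hierarchies, algebraic rates are proved in \cite{STL}, and exponential rates for quasi-homogeneous sublevel sets in \cite{HL}.

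Three other lines of work are relevant. Koiran \cite{Koiran} and Karpinski and Macintyre \cite{KM} define approximate volumes by first-order formulas, using a number of quantified variables that is polynomial in $1/\delta$. Forcier, Gaubert and Lecl\`ere \cite{FGL} reach a polynomial dependence on $\log(1/\delta)$ for stochastic \emph{linear} programs in fixed dimension. Lairez, Mezzarobba and Safey El Din \cite{LMS} compute the volume of \emph{one} given set to high precision from Picard--Fuchs equations; see also \cite{RW}. However, a procedure that evaluates probabilities does not by itself describe the feasible set or optimize over it. Used on a grid, it must be called a number of times exponential in $\log(1/\delta)$.

\subsection*{The uncertainty framework}
We use the model of \cite{LW}. A family of laws $(\mu_\a)_{\a\in\A}$ on $\R^p$ is given, with $\A\subset\R^t$, and $\mathscr{M}_\a$ denotes the set of all their mixtures. Let $\K\subset\R^n\times\R^p$ be the set where some $f_j\le0$, or more generally any semi-algebraic set, and let $\K_\x$ be its section at $\x$. The feasible set and the optimal value are
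\begin{align}
\X^*_\varepsilon&:=\{\x\in\X:\ \mu(\K_\x)<\varepsilon\quad\forall\mu\in\mathscr{M}_\a\},\label{feas}\\
v(\varepsilon)&:=\inf\{u(\x):\ \x\in C\cap\X^*_\varepsilon\},\label{value}
\end{align}
where $u$ is a polynomial and $\X,\A,C$ are semi-algebraic. We assume that $\mu_\a$ is the law of $H(\a,\xi)$, where $\xi$ is a standard Gaussian vector and $H$ is a semi-algebraic map.

\begin{ex}[Gaussian mixtures]
Take $\a=(\mathbf m,S)$ and $H=\mathbf m+S\xi$. The mean $\mathbf m$ and the covariance $SS^T$ may obey any semi-algebraic restrictions.
\end{ex}
\begin{ex}[Exponential and heavy-tailed mixtures]
The maps $a(\xi_1^2+\xi_2^2)/2$ and $a_1+a_2\xi_1/\xi_2$ give the exponential and Cauchy laws. In particular, moments need not exist.
\end{ex}
\begin{ex}[Polynomial densities]\label{ex-unif}
For $\xi\in\R^4$, the ratio $(\xi_1^2+\xi_2^2)/|\xi|^2$ is uniform on $[0,1]$. Inverting distribution functions then gives the binomial laws and the laws with polynomial density on an interval.
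\end{ex}

\subsection*{Contribution}
Let $\nu:=n+p+t$. Let $\ell$ bound $\nu$, the number of constraints, their degrees, their bit size and $\log_2(1/\delta)$.

(i) In time $\ell^{\poly(\nu)}$ we compute one quantifier-free formula in $(\x,\varepsilon)$ whose sections satisfy
\begin{equation}\label{sandwich}
\X^*_{\varepsilon-\delta}\subset\W_\varepsilon\subset\X^*_\varepsilon
\end{equation}
(Theorem \ref{th-main}). Thus $\W_\varepsilon$ is an inner approximation and $\W_{\varepsilon+\delta}$ is an outer one. No convexity, smoothness or compactness is assumed. Within the same time we solve \eqref{value} globally, up to $\delta$ in the risk and in the objective (Corollary \ref{cor-opt}). For compact nondegenerate data, $\W_\varepsilon$ can be given by a single polynomial inequality, which is the form sought in \cite{LW} (Theorem \ref{th-one}).

(ii) The Gaussian measure of a semi-algebraic set is within $2^{-\ell}$ of one rational function, of degree $\ell^{O(p)}$, of the coefficients of its defining polynomials (Theorem \ref{th-rat}). The estimate is uniform over all normalized coefficients, including those of singular sets.

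(iii) The elimination can be iterated. This gives a polynomial-time algorithm for nonconvex multistage distributionally robust problems of fixed dimension and horizon (Theorem \ref{th-nested}).

(iv) We settle the sparsity question for the noise variables, at this level of precision. For fixed $n,t$ and unbounded $p$, polynomial time is achieved when the correlative sparsity graph has no long path. The problem is \#P-hard as soon as all paths are allowed (Theorem \ref{th-sparse}).

\subsection*{Methodology}
We replace indicator functions with Newman's rational approximations \cite{Newman}. The probability then becomes an integral $\int Pe^{-F}$ with $P,F$ homogeneous. Along a path from the Fermat form to $F$, such integrals satisfy Stokes constraints and a differential equation, with coefficients affine in $F$. We solve these equations by least squares, so the answer is rational in the data by Cramer's rule.

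Stokes constraints on moments come from \cite{Lgauss,LW}. Deforming from the Fermat form is the method used by Sert\"oz \cite{Sertoz} to compute periods. The main work here is a stability estimate that is uniform in $F$, for which we use the Hodge theory of hypersurfaces.

\subsection*{Pros and cons}
The guarantee \eqref{sandwich} holds at every point and for every instance. Small risks are cheap, since $\delta=\varepsilon/100$ only adds about $\log(1/\varepsilon)$ to the input size. On the other hand, we have not optimized the exponents and do not propose the algorithm as a numerical method. It does not decide exact membership in $\X^*_\varepsilon$. The Poisson family and general elliptical families mentioned in \cite{LW} fall outside our assumption.

\section{Notation, definitions and preliminaries}

\subsection{Notation and definitions}
For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. Linear maps carry the induced norm. The standard Gaussian measure, in any dimension, is $\gamma$. We write $\poly(k)$ for $(k+2)^{O(1)}$. Implied constants are absolute unless a parameter is said to be fixed. Time means bit operations of a deterministic algorithm.

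A \emph{formula} is a Boolean combination of sign conditions on polynomials with integer coefficients. It has \emph{size at most} $\ell\ge2$ if its number of variables, its number of atoms and connectives, its degrees and the bit lengths of its coefficients are all at most $\ell$. A \emph{piecewise rational function} on $\R^k$ is a finite partition of $\R^k$ into sets given by formulas, together with a rational function on each set whose denominator is positive there.

We use the following results \cite[Theorems 13.22 and 14.16]{BPR}.
\begin{itemize}
\item[(E1)] Given $\ell$ polynomials in $k$ variables with degrees and bit lengths at most $\ell$, one can list their realizable sign conditions, with a real algebraic point in each, in time $\ell^{O(k+1)}$.
\item[(E2)] A bounded number of quantifier blocks, placed before a formula of size at most $\ell$ in $k$ variables, can be eliminated in time $\ell^{\poly(k)}$.
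\end{itemize}
A real number defined by a formula is a root of one of its nonzero polynomials. So (E2) and Cauchy's root bound give:
\begin{itemize}
\item[(E3)] A positive number defined by a quantified formula as in (E2) lies in $[2^{-L},2^L]$, with $L=\ell^{\poly(k)}$.
\end{itemize}

\subsection{The family $\mathscr{M}_\a$}
By adding dummy coordinates we give $\xi$ and $\omega$ the same dimension $p\ge1$.

\begin{assumption}\label{ass}
For each $\a\in\A\neq\emptyset$, the law $\mu_\a$ is the image of $\gamma$ under $H(\a,\cdot)$. The sets $\X,\A,\K$ and the graph of $H:\A\times\R^p\to\R^p$ are given by formulas of size at most $\ell$. The tolerance $\delta\in[2^{-\ell},1)$ is a power of $2$.
\end{assumption}

Put $\kappa(\x,\a):=\mu_\a(\K_\x)$. Each $\mu_\a$ is a mixture, and an average of numbers less than $\varepsilon$ is less than $\varepsilon$. Hence
\begin{equation}\label{forall}
\X^*_\varepsilon=\{\x\in\X:\ \kappa(\x,\a)<\varepsilon\quad\forall\a\in\A\}.
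\end{equation}

\section{An ideal system of Stokes constraints}

\subsection{Basic idea and link with \cite{LW}}
The scheme of \cite{LW} approximates $\sup_\a\kappa(\x,\a)$ by polynomials, and Stokes constraints serve to accelerate it. That function can have corners, in which case polynomial approximation converges only algebraically. We use rational functions instead. We also discard all positivity constraints and keep only linear equations. This is what makes the solution an explicit function of the data.

Throughout this section and \S\ref{sec-ls}, fix even integers $m\ge N\ge4$ and an integer $\Lambda\ge(3m)^N$. Put
\[B:=\Lambda^2,\qquad \beta:=1/(8B),\qquad r_0:=\beta^2/64.\]
A quantity is \emph{moderate} if its modulus is at most $2^{\Lambda^{O(1)}}$.

\subsection{The system}
Let $\z=(z_1,\ldots,z_N)$ and $G:=\sum_iz_i^m$. Let $\V_k$ be the space of complex forms of degree $km-N$, and let $\V:=\V_1\oplus\cdots\oplus\V_N$. Then
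\[M:=\dim\V\le\binom{Nm}{N}\le\Lambda.\]
A monomial $\z^\alpha\in\V$ is \emph{basic} if $\alpha_i\le m-2$ for all $i$. Every monomial of $\V_1$ is basic and no monomial of $\V_N$ is. For a nonbasic $\z^\alpha$, let $i$ be the first index with $\alpha_i\ge m-1$ and put $u_\alpha:=\z^\alpha/z_i^{m-1}$. For a form $F$ of degree $m$, define
\[R_\alpha(F):=u_\alpha\,\partial_iF-\partial_iu_\alpha\ \in\V.\]

Now let $\Phi$ be a real form of degree $m$ such that
\begin{equation}\label{Phi}
\Phi\ge0\ \text{ on }\R^N,\qquad\|\Phi\|\le2^\Lambda.
\end{equation}
Put $F_\tau:=G+\tau^B\Phi$, and let a dot denote $d/d\tau$. For a function $\tau\mapsto y(\tau)$ with values in the dual space $\V^*$, set
\[
\cL_\alpha y(\tau):=\begin{cases}
y(\tau)\big(R_\alpha(F_\tau)\big)&\text{if $\z^\alpha$ is nonbasic},\\
\dot y(\tau)(\z^\alpha)+y(\tau)(\z^\alpha\dot F_\tau)&\text{if $\z^\alpha$ is basic}.
\end{cases}
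\]
Let $g_\alpha:=\int_{\R^N}\z^\alpha e^{-G}d\z$. This equals $\prod_i\frac2m\Gamma(\frac{\alpha_i+1}m)$ if all $\alpha_i$ are even, and $0$ otherwise. The ideal system is
\begin{equation}\label{ideal}
\cL_\alpha y=0\ \text{ for all }\z^\alpha\in\V;\qquad y(0)(\z^\alpha)=g_\alpha\ \text{ for all basic }\z^\alpha.
\end{equation}

\begin{lem}\label{lem-exact}
The function $y^*(\tau)(P):=\int_{\R^N}Pe^{-F_\tau}d\z$ is holomorphic on the complex $\beta$-neighborhood of $[0,1]$. There it solves \eqref{ideal}, and its values on monomials are moderate.
\end{lem}
\begin{proof}
A point of this neighborhood satisfies $|\tau|\le1/4$ or $|\arg\tau|\le1/B$. In the first case $|\tau^B\Phi|\le4^{-B}2^\Lambda G\le G/2$ on $\R^N$. In the second case $\operatorname{Re}\tau^B\ge0$. So $\operatorname{Re}F_\tau\ge G/2$ in both cases.

For $\z^\alpha\in\V$ we have $|\z^\alpha|\le(1+G)^N$, and $\int(1+G)^Ne^{-G/2}\le N^{O(N)}$. This gives holomorphy and the bound. The nonbasic equations say that $\int\partial_i(u_\alpha e^{-F_\tau})\,d\z=0$. The basic ones follow by differentiating under the integral.
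\end{proof}

\begin{thm}[Stability]\label{th-stab}
Let $e$ be a $\V^*$-valued function, holomorphic near the closed $r_0$-neighborhood $\mathcal N$ of $[0,1]$. Suppose that $|\cL_\alpha e|\le\eta$ on $\mathcal N$ for all $\z^\alpha\in\V$, and that $|e(0)(\z^\alpha)|\le\eta$ for all basic $\z^\alpha$. Then
\[|e(1)(\z^\alpha)|\le2^{\Lambda^{O(1)}}\eta\qquad\text{for all basic }\z^\alpha,\]
uniformly in $\Phi$ satisfying \eqref{Phi}.
\end{thm}

The proof is in \S\ref{proof-stab}. When \eqref{ideal} is solved for $\dot y$, its coefficients can be exponentially large and can have poles on $[0,1]$. Even away from the poles, Gronwall's lemma gives only a doubly exponential constant, which would destroy the polynomial dependence on $\log(1/\delta)$.

\section{A hierarchy of least-squares problems}

\subsection{The hierarchy and its convergence}\label{sec-ls}
For $d\ge1$, choose dyadic numbers $\tilde g_\alpha$ within $2^{-d}$ of $g_\alpha$. They can be computed in time $(d\Lambda)^{O(1)}$. The unknown is a function $y$ whose coordinates $y(\tau)(\z^\alpha)$ are real polynomials in $\tau$ of degree at most $d$. Let $\mathbf c\in\R^{M(d+1)}$ be the vector of their coefficients. We minimize
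\begin{equation}\label{ls}
J_d(y):=\sum_{\z^\alpha\in\V}\int_0^1(\cL_\alpha y)^2d\tau+\sum_{\z^\alpha\text{ basic}}\big(y(0)(\z^\alpha)-\tilde g_\alpha\big)^2+12^{-2d}|\mathbf c|^2.
\end{equation}

\begin{thm}\label{th-core}
There are polynomials $U_\alpha$ $(\z^\alpha\in\V_1)$ and $V$ in the coefficients of $\Phi$ such that $V\ge1$ for every real $\Phi$ and, under \eqref{Phi},
\[\Big|\int_{\R^N}\z^\alpha e^{-G-\Phi}d\z-\frac{U_\alpha(\Phi)}{V(\Phi)}\Big|\le2^{-\Lambda}.\]
They are determinants of order $\Lambda^{O(1)}$. The entries are polynomials of degree at most $2$ with rational coefficients, computable in time $\Lambda^{O(1)}$.
\end{thm}

\begin{proof}
The letter $D$ stands for moderate constants independent of $d$ and $\Phi$. Let $\mathcal E_b$ be the ellipse $\{|\tau|+|\tau-1|\le\cosh b\}$.

The ellipse $\mathcal E_\beta$ lies within distance $\frac12\sinh\beta<\beta$ of $[0,1]$. By Lemma \ref{lem-exact} and Bernstein's theorem, the $j$-th Chebyshev coefficients of the coordinates of $y^*$ on $[0,1]$ are at most $De^{-\beta j}$. The $j$-th Chebyshev polynomial of $[0,1]$ has norm $\|\cdot\|$ at most $6^j$, and its derivative is at most $2j^2$ on $[0,1]$. Thus the truncation of $y^*$ at degree $d$ approximates $y^*$ and $\dot y^*$ within $De^{-\beta d/2}$, and has $|\mathbf c|\le D6^d$. So the minimizer $y_d$ of \eqref{ls} satisfies
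\[J_d(y_d)^{1/2}\le De^{-\beta d/2}.\]

Each $\cL_\alpha y_d$ is a polynomial of degree at most $d+B$. For any such polynomial $q$, the Nikolskii and Bernstein--Walsh inequalities give
\[\sup_{\mathcal E_{\beta/4}}|q|\le(d+B+1)\,e^{\beta(d+B)/4}\,\|q\|_{L^2[0,1]}.\]
Also $\mathcal N\subset\mathcal E_{\beta/4}$, because $1+2r_0\le\cosh(\beta/4)$. Hence $y_d-y^*$ satisfies the hypotheses of Theorem \ref{th-stab} with $\eta=De^{-\beta d/8}$. We obtain
\[|y_d(1)(\z^\alpha)-y^*(1)(\z^\alpha)|\le De^{-\beta d/8}\qquad(\z^\alpha\in\V_1).\]
This is at most $2^{-\Lambda}$ for a suitable $d=\Lambda^{O(1)}$.

Finally, the normal equations of \eqref{ls} have the form $(I+12^{2d}S(\Phi))\,\mathbf c=\mathbf b$. Here $\mathbf b$ does not depend on $\Phi$. The matrix $S(\Phi)$ is positive semidefinite for all real $\Phi$, with entries of degree at most $2$. Take $V:=\det(I+12^{2d}S(\Phi))\ge1$. Since $y_d(1)(\z^\alpha)$ is a linear form in $\mathbf c$, Cramer's rule expresses $U_\alpha:=V\cdot y_d(1)(\z^\alpha)$ as a bordered determinant.
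\end{proof}

\subsection{A rational formula for probabilities}
Let $\ell\ge\max(p,2)$. Let $\Psi$ be a Boolean expression of length at most $\ell$ in $s\le\ell$ variables. For real polynomials $f=(f_1,\ldots,f_s)$ of degree at most $\ell$ in $\xi\in\R^p$, put
\[\K(f):=\{\xi\in\R^p:\ \Psi(f_1(\xi)>0,\ldots,f_s(\xi)>0)\}.\]

\begin{thm}\label{th-rat}
There are polynomials $U,V$ over $\mathbb Q$ in the coefficients of $f$, of degree $\ell^{O(p)}$, such that $V\ge1$ everywhere and
\[\Big|\gamma(\K(f))-\frac{U(f)}{V(f)}\Big|\le2^{-\ell}\qquad\text{whenever }\ 2^{-\ell}\le\|f_j\|\le2^\ell\ \text{ for all }j.\]
Given $\Psi$, they can be evaluated exactly in time $\ell^{O(p)}L^{O(1)}$ at any $f$ whose coefficients are rational with bit length at most $L$.
\end{thm}

The proof is in \S\ref{proof-rat}. The next result eliminates the probability from an arbitrary semi-algebraic family.

\begin{thm}\label{th-elim}
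Let $\mathbf S\subset\R^k\times\R^p$ be given by a formula of size at most $\ell$. In time $\ell^{O(p(k+1))}$ one can compute a piecewise rational function $R$ with
\[|R(\u)-\gamma(\mathbf S_\u)|\le2^{-\ell}\qquad\text{for every }\u\in\R^k.\]
\end{thm}
\begin{proof}
Write the polynomials of the formula as $f_j(\u,\xi)=\sum_\alpha c_{j\alpha}(\u)\xi^\alpha$. Apply (E1) to the $\ell^{O(p)}$ polynomials $c_{j\alpha}$ and $c_{j\alpha}^2-c_{j\alpha'}^2$. This partitions $\R^k$ into $\ell^{O(p(k+1))}$ pieces. Fix one piece. For each $j$ there are two cases.

In the first case, $f_j(\u,\cdot)=0$ for all $\u$ in the piece. The atoms involving $f_j$ are then constant.

In the second case, there is a polynomial $c_j=\pm c_{j\alpha}$ that is positive and equals $\max_{\alpha'}|c_{j\alpha'}|$ throughout the piece. Then $1\le\|f_j(\u,\cdot)/c_j(\u)\|\le4^\ell$. The zero set of $f_j(\u,\cdot)$ is $\gamma$-null. So, almost everywhere, each atom involving $f_j$ is a constant, the condition $f_j/c_j>0$, or its negation.

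Apply Theorem \ref{th-rat}, with $O(\ell)$ in place of $\ell$, to the polynomials $f_j(\u,\cdot)/c_j(\u)$. Multiply numerator and denominator by a sufficient power of $\prod_jc_j$. They become polynomials in $\u$ of degree $\ell^{O(p)}$, and the denominator is positive on the piece. Their coefficients are found by interpolation within the stated time.
\end{proof}

\begin{rem}
Under the Exponential Time Hypothesis, the exponent $O(p)$ cannot be improved to $o(p)$, even for $k=0$. The reduction resembles that of \cite{Chan}. Given a graph on $\{1,\ldots,q\}$, impose $\frac34<\xi_i<q+\frac14$ and $(\xi_i-a-\frac12)^2>\frac1{16}$ for all $i$ and all vertices $a$. Impose also $(\xi_i-a)^2+(\xi_j-b)^2>\frac14$ whenever $i\ne j$ and $a,b$ are equal or nonadjacent. The probability is $0$ if there is no $p$-clique, and at least $2^{-O(pq^2)}$ otherwise. Under that hypothesis, $p$-cliques cannot be detected in time $q^{o(p)}$ \cite{CHKX}.
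\end{rem}

\subsection{Inner and outer approximations}
We can now prove the main result.

\begin{thm}\label{th-main}
Under Assumption \ref{ass}, one can compute in time $\ell^{\poly(\nu)}$ a formula for a set $\W\subset\R^n\times\R$ whose sections satisfy
\[\X^*_{\varepsilon-\delta}\subset\W_\varepsilon\subset\X^*_\varepsilon\qquad\text{for every }\varepsilon\in\R.\]
\end{thm}
\begin{proof}
By (E2), the set $\{(\x,\a,\xi):\a\in\A,\ (\x,H(\a,\xi))\in\K\}$ has a formula of size $\ell^{\poly(\nu)}$. For $\a\in\A$, its section at $(\x,\a)$ has Gaussian measure $\kappa(\x,\a)$. Theorem \ref{th-elim} gives a piecewise rational $R$ with $|R-\kappa|\le\delta/2$ on $\R^n\times\A$. Put
\[\W:=\{(\x,\varepsilon):\ \x\in\X,\quad R(\x,\a)<\varepsilon-\delta/2\quad\forall\a\in\A\}.\]
Both inclusions follow from \eqref{forall}. The remaining quantifier is eliminated by (E2).
\end{proof}

\begin{cor}\label{cor-opt}
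Suppose also that $C$, $u$ and the rational number $\varepsilon$ have size at most $\ell$. In time $\ell^{\poly(\nu)}$ one can do one of the following:
\begin{itemize}
\item return a real algebraic point $\hat\x\in C\cap\X^*_\varepsilon$ with $u(\hat\x)\le v(\varepsilon-\delta)+\delta$;
\item report correctly that $C\cap\X^*_{\varepsilon-\delta}=\emptyset$;
\item report correctly that $v(\varepsilon)=-\infty$.
\end{itemize}
\end{cor}
\begin{proof}
The number $\hat v:=\inf_{C\cap\W_\varepsilon}u$ lies in $[v(\varepsilon),v(\varepsilon-\delta)]$. By (E2) we can decide whether $\hat v=\pm\infty$. If it is finite, consider the set of $\x\in C\cap\W_\varepsilon$ such that $u(\x)\le u(\x')+\delta$ for all $\x'\in C\cap\W_\varepsilon$. It is nonempty, and (E2) and (E1) produce a point in it.
\end{proof}

\begin{rem}
Minimizing $u$ over $C\cap\W_{\varepsilon+\delta}$ gives a certified lower bound on $v(\varepsilon)$.

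If $\sup_\a\kappa(\x,\a)$ is attained for every $\x$, as in \cite{LW}, then $\X^*_{\varepsilon-\delta}$ increases to $\X^*_\varepsilon$ as $\delta\downarrow0$. In that case $\hat v\to v(\varepsilon)$ for every $C$. This includes sets $C$ defined by equations, about which convergence in volume gives no information.

For the Lebesgue measure $\lambda$ we have $\int_0^1\lambda(\X^*_\varepsilon\setminus\W_\varepsilon)\,d\varepsilon\le\delta\,\lambda(\X)$. Indeed, $\x\in\X^*_\varepsilon\setminus\W_\varepsilon$ forces $\varepsilon-\delta\le\sup_\a\kappa(\x,\a)\le\varepsilon$.
\end{rem}

\subsection{A single polynomial inequality}

\begin{thm}\label{th-one}
In addition to Assumption \ref{ass}, suppose that:
\begin{itemize}
\item $\X$ is compact, and $\A=\{\a:q_i(\a)\ge0\ \forall i\}$ with $q_1=M_0-|\a|^2$ for an integer $M_0$;
\item $H$ is a polynomial map of size at most $\ell$;
\item for each polynomial $f_j$ in the formula for $\K$ and each $(\x,\a)\in\X\times\A$, the polynomial $f_j(\x,H(\a,\cdot))$ is not identically zero.
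\end{itemize}
Then one can compute in time $\ell^{\poly(\nu)}$ a polynomial $w(\x,\varepsilon)$, of degree $\ell^{\poly(\nu)}$, such that
\[\X^*_{\varepsilon-\delta}\subset\{\x\in\X:w(\x,\varepsilon)<0\}\subset\X^*_\varepsilon\qquad\text{for all }\varepsilon\in[0,1].\]
\end{thm}

For nonsingular Gaussian laws, the last hypothesis only says that $f_j(\x,\cdot)\neq0$ for $\x\in\X$. The proof, in \S\ref{proof-one}, treats the quantifier over $\a$ as one more probability.

\section{Extensions}

\subsection{Nested optimization and expectation}
We define \emph{terms}, which denote functions with values in $[0,1]$, by the following rules.
\begin{itemize}
\item A semi-algebraic function with values in $[0,1]$, given by a formula for its graph, is a term.
\item The product and the arithmetic mean of finitely many terms are terms.
\item If $g$ is a term, so are $1-g$, $\sup_{y\in\R}g$ and $\int g\,d\gamma(y)$.
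\end{itemize}
The \emph{depth} of a term is the height of its syntax tree. Its \emph{width} is the largest number of free variables of a subterm. It has size at most $\ell$ if the tree has at most $\ell$ nodes and its formulas have size at most $\ell$.

\begin{thm}\label{th-nested}
Fix the depth and the width. Given a term $g$ of size at most $\ell$, one can compute in time $\ell^{O(1)}$ a piecewise rational function that is everywhere within $2^{-\ell}$ of $g$.
\end{thm}
\begin{proof}
We use induction on the depth. The induction also shows that terms are uniform limits of semi-algebraic functions, so they are Borel and the integrals make sense.

Approximate the immediate subterms within $2^{-\ell}/(2\ell)$, and clip the approximants to $[0,1]$ by splitting their pieces. Replacing the subterms with these approximants changes $g$ by at most $2^{-\ell-1}$. It remains to treat the last operation. The case $1-g$ is immediate.

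For a product or a mean, apply (E1) to all the polynomials that describe the pieces of the approximants. The number of variables is fixed, so this gives a common refinement with polynomially many pieces. On each piece we multiply or add at most $\ell$ rational functions of polynomial size.

For an integral, Example \ref{ex-unif} gives
\[\int R(\u,y)\,d\gamma(y)=\gamma\big\{(y,\xi)\in\R^5:\ \xi_1^2+\xi_2^2<R(\u,y)|\xi|^2\big\},\]
and Theorem \ref{th-elim} applies.

Finally, let $h$ be a leaf or the function $\sup_yR(\cdot,y)$. By (E2), the set $\{(\u,\xi):\xi_1^2+\xi_2^2<h(\u)|\xi|^2\}$, with $\xi\in\R^4$, has a formula of polynomial size. Its section at $\u$ has measure $h(\u)$, so Theorem \ref{th-elim} applies again.

Sizes grow polynomially at each level, and the number of levels is fixed.
\end{proof}

Constraints on a supremum are imposed by multiplying by an indicator function, and infima are obtained through $1-g$. So the theorem covers the problems
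\[\inf_{\x_1}\ \sup_{\a_1}\ \mathbb E_{\omega_1\sim\mu_{\a_1}}\cdots\ \inf_{\x_T}\ \sup_{\a_T}\ \mathbb E_{\omega_T\sim\mu_{\a_T}}\,Z,\]
where the cost $Z\in[0,1]$ is semi-algebraic and the nonempty admissible sets depend semi-algebraically on the past. For fixed dimensions and horizon, the value and all cost-to-go functions can be computed within $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

\subsection{Sparse joint chance-constraints}
Fix $n$ and $t$, and let $p$ be unbounded. Consider the joint constraint $f_j(\x,\omega)>0$, $j=1,\ldots,s$. Suppose that each $\mu_\a$ is a product law, given by $\omega_i=H_i(\a,\xi_i)$ with $H_i$ semi-algebraic. As in Waki et al.\ \cite{Waki}, the \emph{correlative sparsity graph} on $\{1,\ldots,p\}$ joins $i$ and $i'$ when $\omega_i$ and $\omega_{i'}$ occur in a common $f_j$. Sparse relaxations for a single volume are studied in \cite{TWLH}.

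\begin{thm}\label{th-sparse}
Let $\mathscr G$ be a class of graphs closed under isomorphism and subgraphs. Consider the instances whose sparsity graph belongs to $\mathscr G$.

(i) If some path does not belong to $\mathscr G$, a set $\W$ as in Theorem \ref{th-main} can be computed in time polynomial in $p$, the size of the data and $\log(1/\delta)$.

(ii) Otherwise, computing such a set is \#P-hard, with $\log(1/\delta)$ counted in the input size. This holds already for standard Gaussian noise and affine constraints that do not involve $\x$.
\end{thm}
\begin{proof}
(i) Suppose that the paths in $\mathscr G$ have at most $k$ vertices. In a depth-first search forest of the sparsity graph, each branch then has at most $k$ vertices, and each edge of the graph joins a vertex to one of its ancestors. The noise variables of $f_j$ form a clique, so they lie on one branch. Attach $f_j$ to the deepest of them. Let $\chi_j$ be the indicator of $f_j>0$ as a function of $(\x,\a,\xi)$, set to $0$ for $\a\notin\A$. Starting from the leaves, define
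\[g_i:=\int\ \prod_{f_j\text{ attached to }i}\chi_j\prod_{i'\text{ child of }i}g_{i'}\ \ d\gamma(\xi_i).\]
By independence, $1-\kappa$ is the product of the $g_i$ over the roots and of those $\chi_j$ that involve no noise. So $\kappa$ is a term of width at most $n+t+k$ and depth $O(k)$. Apply Theorem \ref{th-nested}, and finish as in the proof of Theorem \ref{th-main}.

(ii) Given positive integers $c_1,\ldots,c_p,b$ in binary, computing the volume of $\{y\in[0,1]^p:\sum c_iy_i\le b\}$ is \#P-hard \cite{DF}. Passing to the partial sums of $\sum c_iy_i$ multiplies this volume by $\prod c_i$. Up to a null set, it gives the polytope
\[\Pi:=\{\omega:\ 0<\omega_i-\omega_{i-1}<c_i\ (1\le i\le p),\ \ \omega_p<b\},\qquad\omega_0:=0,\]
whose sparsity graph is a path. By inclusion--exclusion, $p!\operatorname{vol}\Pi$ is an integer, and it is at most $b^p$. Since $|\omega|^2\le pb^2$ on $\Pi$,
\[\gamma(2^{-L}\Pi)=(2\pi)^{-p/2}\,2^{-Lp}\,(1-\theta)\operatorname{vol}\Pi,\qquad0\le\theta\le pb^24^{-L}.\]
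Choose $L$ of polynomial size with $pb^{p+2}4^{-L}<1/4$. Then polynomially many bits of $\gamma(2^{-L}\Pi)$ determine $\operatorname{vol}\Pi$. By \eqref{sandwich}, these bits are obtained from $\W$ by bisection on $\varepsilon$.
\end{proof}

In particular, bounded treewidth, which is the usual hypothesis in sparse polynomial optimization, does not suffice at this precision.

\section{Conclusion}
Up to an exponentially small change in the risk level, a distributionally robust chance-constraint can be eliminated with the same type of complexity bound as a real quantifier. In fixed dimension this gives explicit deterministic equivalents and global solutions in polynomial time. It remains to be seen whether the least-squares problems \eqref{ls} can be made small enough for numerical use.

\section{Appendix}

\subsection{Facts on smooth hypersurfaces}
Let $F$ be a complex form of degree $m$ in $\z$ that defines a smooth hypersurface $Y_F\subset\mathbb P^{N-1}$. Let $\mathcal J_F$ be the ideal generated by the $\partial_iF$, and let $\cH_F$ be the primitive cohomology of $Y_F$ in degree $N-2$.

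Put $\langle\chi,\chi'\rangle:=\int_{Y_F}\chi\wedge\chi'$. The Hodge norm is given by $|\chi|^2=\sum_{i,j}|\langle\chi^{i,j},\overline{\chi^{i,j}}\rangle|$, where $\chi^{i,j}$ are the Hodge components. It satisfies $|\langle\chi,\chi'\rangle|\le|\chi||\chi'|$, and on holomorphic $(N-2)$-forms it is the $L^2$ norm. With $\Omega:=\sum_i(-1)^{i-1}z_i\bigwedge_{j\ne i}dz_j$, define the linear map
\[[P]:=(k-1)!\ \operatorname{res}(P\,\Omega/F^k)\in\cH_F\qquad(P\in\V_k).\]
We use four known facts.

\smallskip
(H1) (Griffiths \cite{Griffiths}; see \cite[Chapter 6]{Voisin}.) The spaces $\cH^k:=[\V_k]$ form a filtration $0=\cH^0\subset\cdots\subset\cH^{N-1}=\cH_F$. The map $[\cdot]$ induces isomorphisms $\V_k/(\mathcal J_F\cap\V_k)\simeq\cH^k/\cH^{k-1}$. One has $[R_\alpha(F)]=0$. If $F$ and $P$ depend holomorphically on $\tau$, then $[P]$ is a holomorphic section, and its Gauss--Manin derivative is $[\dot P-P\dot F]$.

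\smallskip
(H2) (Carlson and Griffiths \cite{CG}; see also \cite{Villaflor} for the normalization.) Let $\Res_F$ be the Grothendieck residue with respect to $\partial_1F,\ldots,\partial_NF$. It vanishes on forms of degree other than $N(m-2)$. For $P\in\V_k$ and $Q\in\V_{N-k}$,
\[\langle[P],[Q]\rangle=c_k\Res_F(PQ),\qquad c_k=\pm m(2\pi\mathrm i)^{N-2}.\]
Of the constant we use only that $|c_k|\ge2^{-O(N)}$.

\smallskip
(H3) (The B\'ezoutian formula \cite{SS,BCRS}.) Write $\partial_iF(\z)-\partial_iF(\z')=\sum_jb_{ij}(\z,\z')(z_j-z_j')$, and expand $\det(b_{ij})=\sum_\alpha\z^\alpha b_\alpha(\z')$. Then every polynomial $P$ satisfies
\[P\equiv\sum_\alpha\Res_F(P\,b_\alpha)\,\z^\alpha\pmod{\mathcal J_F}.\]

\smallskip
(H4) Let $F$ vary holomorphically over a disc $|\tau-\tau_0|<\varrho$, with $Y_F$ smooth throughout. Then every nonzero flat section $\chi$ satisfies
\[\big|\,d\log|\chi|\,\big|\le3M^2/\varrho\qquad\text{at }\tau_0.\]
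This follows from the basic estimate of Simpson \cite{Simpson}, with the constant given in \cite[\S16]{SaSc}. That estimate says that the Higgs field $\theta$ of a polarized variation of Hodge structure of rank $r$ on the punctured unit disc, with coordinate $\zeta$, has norm at most $\frac12\binom{r+1}3^{1/2}/(|\zeta|\,|\log|\zeta||)$. Apply it to the punctured disc of center $\tau_0+\varrho/4$ and radius $\varrho/2$, with $r\le M$. The flat connection is a metric connection plus $\theta+\theta^*$, so $|d\log|\chi||\le2|\theta|$. This gives (H4).

\subsection{Comparing the two norms}
Define $T(F):\V\to\V$ by $\z^\alpha\mapsto\z^\alpha$ for basic monomials and $\z^\alpha\mapsto R_\alpha(F)$ for the others. This is a variant of Macaulay's matrix. It satisfies
\[\|T(F)\|\le m(\|F\|+N),\qquad\|T(F)-T(F')\|\le m\|F-F'\|.\]

\begin{lem}\label{lem-norm}
Let $L\ge(3m)^N$. Let $F$ be a complex form of degree $m$ with $T(F)$ invertible, $\|F\|\le2^L$ and $\|T(F)^{-1}\|\le2^L$. Then $Y_F$ is smooth, and the classes of the basic monomials form a basis of $\cH_F$. Every linear combination $P$ of basic monomials satisfies
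\[2^{-L^{O(1)}}\|P\|\le|[P]|\le2^{L^{O(1)}}\|P\|.\]
\end{lem}

\begin{proof}
\emph{Smoothness and basis.} Write $z_j^{N(m-1)}=T(F)P_j$ with $\|P_j\|\le2^L$. Taking the component in $\V_N$ gives $z_j^{N(m-1)}=\sum_iA_{ji}\,\partial_iF$ with $\sum_i\|A_{ji}\|\le2^L$. Put $\rho:=2^{-L}/(2m)$. It follows that
\begin{equation}\label{grad}
\max_i|\partial_iF'(\z)|\ge2^{-L-1}\qquad\text{if }\max_j|z_j|=1\text{ and }\|F'-F\|\le\rho.
\end{equation}
So all these $Y_{F'}$ are smooth. Since $T(F)$ is onto and $[R_\alpha(F)]=0$, the classes of the basic monomials span $\cH_F$. By (H1) applied to $G$, their number is $\dim\cH_G=\dim\cH_F$. Hence they form a basis.

\emph{Upper bound on $\V_1$.} Let $P\in\V_1$ and $\|F'-F\|\le\rho$. By \eqref{grad} and Euler's identity, $Y_{F'}$ is covered by the subsets, indexed by $i\ne j$, on which
\[z_j=1,\qquad\max_l|z_l|\le1,\qquad|\partial_iF'|\ge2^{-L-1}/N.\]
On such a subset, the holomorphic form representing $[P]$ is $\pm(P/\partial_iF')\bigwedge_{l\ne i,j}dz_l$. The projection onto the coordinates $l\ne i,j$ maps the subset into the unit polydisc and is at most $m$-to-one. So $|[P]|\le2^{O(L)}\|P\|$ in $\cH_{F'}$.

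\emph{Upper bound on $\V$.} A monomial of $\V_{k+1}$, $k<N$, factors as $PQ_1\cdots Q_k$, where $P\in\V_1$ is a monomial and the $Q_j$ are monomials of degree $m$. Consider the family $F'=F+\sum_j\zeta_jQ_j$ over the polydisc $|\zeta_j|\le\rho/(2N)$. Identify all the spaces $\cH_{F'}$ with $\cH_F$ by flat transport.

The forms $F+\tau(F'-F)$ define smooth hypersurfaces for $|\tau|\le2$. By (H4), the identification therefore changes Hodge norms by a factor of at most $e^{3M^2}$. So $\zeta\mapsto[P]$ is a holomorphic $\cH_F$-valued function bounded by $2^{L^{O(1)}}$. By (H1), its derivative $\partial_{\zeta_1}\cdots\partial_{\zeta_k}$ at $0$ is $(-1)^k[PQ_1\cdots Q_k]$. Cauchy's inequality and linearity give
\begin{equation}\label{upper}
|[P]|\le2^{L^{O(1)}}\|P\|\qquad\text{for all }P\in\V.
\end{equation}

\emph{Lower bound.} In (H3), take for $b_{ij}$ the successive divided differences. They are homogeneous of degree $m-2$ and have norm at most $m^2\|F\|$. So $\sum_\alpha\|b_\alpha\|\le2^{L^{O(1)}}$. Moreover, $b_\alpha\in\V_{N-k}$ when $\z^\alpha\in\V_k$. For $\chi\in\cH^k$, $1\le k\le N-1$, put
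\[P_\chi:=c_k^{-1}\sum_{\z^\alpha\in\V_k}\langle\chi,[b_\alpha]\rangle\,\z^\alpha.\]
If $\chi=[P]$ with $P\in\V_k$, then (H2) and (H3) give $P_\chi\equiv P$ modulo $\mathcal J_F$. So $\chi-[P_\chi]\in\cH^{k-1}$ by (H1). By \eqref{upper}, both $\|P_\chi\|$ and $|\chi-[P_\chi]|$ are at most $2^{L^{O(1)}}|\chi|$.

Repeat this step for $k=N-1,\ldots,1$. Since $N\le L$, every $\chi\in\cH_F$ gets a representative $\tilde P\in\V$ with $\|\tilde P\|\le2^{L^{O(1)}}|\chi|$. The unique representative of $\chi$ in the span of the basic monomials is the basic part of $T(F)^{-1}\tilde P$. Its norm is at most $2^L\|\tilde P\|$, which proves the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{th-stab}}\label{proof-stab}
\begin{proof}
\emph{Step 1: a contour that avoids the singular fibers.} Let $\Delta(\tau):=\det T(F_\tau)$. This is a polynomial of degree at most $BM$. We have $R_\alpha(G)=m\z^\alpha-\partial_iu_\alpha$, so $T(G)$ is triangular with diagonal entries $1$ and $m$. Hence $\Delta(0)\ge1$, and Cramer's rule gives
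\[\|T(G)^{-1}\|\le M(2mN)^M\le2^B.\]
For $|\tau|\le1/4$ we have $\|T(F_\tau)-T(G)\|\le m2^\Lambda4^{-B}<2^{-B}$. So $\Delta$ has no zero in that disc.

Put $\varrho:=r_0/(10BM)$. As $\zeta$ runs over the zeros of $\Delta$, there are at most $2BM$ numbers of the form $\operatorname{Im}\zeta$ or $|\zeta-1|$. We can therefore choose $r\in[r_0/2,r_0]$ at distance at least $\varrho$ from all of them. The connected set
\[\mathcal C:=[0,\mathrm ir]\ \cup\ [\mathrm ir,1+\mathrm ir]\ \cup\ \{|\tau-1|=r\}\]
lies in $\mathcal N$, at distance at least $\varrho$ from every zero. For $\tau\in\mathcal C$ we have $|\tau|\le2$, and so
\[|\Delta(\tau)|=|\Delta(0)|\prod_\zeta\frac{|\tau-\zeta|}{|\zeta|}\ \ge\ \prod_\zeta\frac{|\tau-\zeta|}{|\tau-\zeta|+2}\ \ge\ (\varrho/3)^{BM}.\]
The norms $\|F_\tau\|$ and $\|\dot F_\tau\|$ are moderate on $\mathcal C$. By Cramer's rule, so is $\|T(F_\tau)^{-1}\|$. Thus Lemma \ref{lem-norm} applies along $\mathcal C$ with $L=\Lambda^{O(1)}$. The lemma also shows that $Y_{F_\tau}$ is smooth whenever $\Delta(\tau)\ne0$.

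\emph{Step 2: a test polynomial of moderate norm.} Fix a basic monomial $\z^{\alpha_0}$ and a point $\tau_1$ with $|\tau_1-1|=r$. Join $0$ to $\tau_1$ by a path in $\mathcal C$ of length at most $2$. Let $\chi(\tau)$ be the flat section along this path with $\chi(\tau_1)=[\z^{\alpha_0}]$. By (H4), its Hodge norm varies by a factor of at most $\exp(6M^2/\varrho)$, which is moderate.

Write $\chi(\tau)=[P(\tau)]$ with $P(\tau)$ in the span of the basic monomials. Their classes form a holomorphic frame, so $P$ is locally holomorphic. The two inequalities of Lemma \ref{lem-norm} show that $\|P(\tau)\|$ is moderate.

\emph{Step 3: testing the equations.} By (H1), flatness means $[\dot P]=[P\dot F_\tau]$. So $\dot P$ is the basic part of $T(F_\tau)^{-1}(P\dot F_\tau)$. Therefore
\[P\dot F_\tau-\dot P=\sum_{\z^\alpha\text{ nonbasic}}a_\alpha(\tau)\,R_\alpha(F_\tau),\]
where $\sum|a_\alpha|\le\|T(F_\tau)^{-1}\|\,\|P\|\,\|\dot F_\tau\|$ is moderate. Writing $P=\sum P_\alpha\z^\alpha$, we get
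\[\frac d{d\tau}\,e(\tau)(P(\tau))=\sum_{\z^\alpha\text{ basic}}P_\alpha\,\cL_\alpha e\ -\sum_{\z^\alpha\text{ nonbasic}}a_\alpha\,\cL_\alpha e.\]
Both the right-hand side and $e(0)(P(0))$ are bounded by $2^{\Lambda^{O(1)}}\eta$. Integrating along the path gives a bound of the same form for $e(\tau_1)(\z^{\alpha_0})$. This holds on the whole circle $|\tau_1-1|=r$, so it holds at $\tau=1$ by the maximum principle.
\end{proof}

The contour depends on $\Phi$, but it appears only in the proof and not in \eqref{ls}. This is why one rational function works for all $\Phi$.

\subsection{Proof of Theorem \ref{th-rat}}\label{proof-rat}
\begin{proof}
After adding at most two dummy variables and increasing $\ell$ accordingly, we may assume that $p\ge3$ is odd. Put $N:=p+1$.

\emph{Step 1: the indicator function.} Expanding in Hermite polynomials shows that $\|f_j\|$ and $\|f_j\|_{L^2(\gamma)}$ agree up to a factor $2^{\ell^{O(1)}}$. The Carbery--Wright inequality \cite[Theorem 8]{CW} states that
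\[\gamma\{|f_j|\le r\|f_j\|_{L^2(\gamma)}\}\le O(\ell\,r^{1/\ell})\qquad(r>0).\]
Together with Chebyshev's inequality, this gives an integer $J=\ell^{O(1)}$ with the following property. Outside a set of measure at most $2^{-\ell-3}$, all the $|f_j|$ lie in $[2^{-J},2^J]$.

Following Newman \cite{Newman}, put
\[E(y):=\prod_{i=-J}^J(2^i+y)^{4\ell},\qquad\sigma(y):=\frac{E(y)}{E(y)+E(-y)}.\]
The denominator is at least $E(|y|)\ge E(0)=1$. Also $0\le\sigma\le1$ and $\sigma(-y)=1-\sigma(y)$. If $2^{-J}\le y\le2^J$, all the ratios $|2^i-y|/(2^i+y)$ are at most $1$ and one of them is at most $1/3$. So $1-\sigma(y)\le3^{-4\ell}$.

In $\Psi$, replace the atom $f_j>0$ with $\sigma(f_j)$. Replace negation, conjunction and disjunction with $1-a$, $ab$ and $a+b-ab$. These operations preserve $[0,1]$ and are $1$-Lipschitz in each argument there. The result is a quotient $A/Q_0$, where $Q_0\ge1$ is the product of the denominators at the leaves and $0\le A\le Q_0$. It satisfies
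\[\Big|\gamma(\K(f))-\int\frac A{Q_0}\,d\gamma\Big|\le2^{-\ell-3}+\ell\,3^{-4\ell}\le2^{-\ell-2}.\]

\emph{Step 2: the density.} Let $y:=|\xi|^2/2$. For $j\ge p$, let $k:=16j$ and $e_k:=\sum_{i\le k}y^i/i!$. Then
\[0\le\frac1{e_k}-e^{-y}\le\begin{cases}y^{k+1}/(k+1)!\le2^{-k}&\text{if }y\le2j,\\ (j/y)^j&\text{if }y\ge2j.\end{cases}\]
So $\int_{\R^p}(1/e_k-e^{-y})\,d\xi\le k^{O(p)}2^{-j}$. Choose $j=\ell^{O(1)}$ to make this at most $2^{-\ell-3}$, and put $Q:=Q_0e_k\ge1$.

\emph{Step 3: homogenization.} Choose an even $m=\ell^{O(1)}$ such that $m-N$ bounds the degrees of $A$ and $Q$ for all $f$. For an integer $b$, let $P$ and $\Phi$ be the forms of degrees $m-N$ and $m$ with
\[P(\xi,1)=2^bA(\xi),\qquad\Phi(\xi,1)=2^bQ(\xi).\]
Then $P\in\V_1$, and $\Phi\ge0$ because $m$ is even. At the point $(\xi,1)$,
\[0\le\frac AQ-\frac P{G+\Phi}\le\frac{\min(1,2^{-b}G)}{e_k}\le\frac{(2^{-b}G)^{1/m}}{e_k}\le2^{-b/m}\,\frac{1+|\xi|}{e_k}.\]
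Choose $b=\ell^{O(1)}$ so that the integral of the right-hand side is at most $2^{-\ell-3}$. Since $m$ and $N$ are even, the substitution $\z=r(\xi,1)$, $r\in\R$, gives
\[\int_{\R^N}Pe^{-G-\Phi}d\z=\frac2m\int_{\R^p}\frac P{G+\Phi}(\xi,1)\,d\xi.\]
Combining the three steps,
\[\Big|\gamma(\K(f))-\frac m2(2\pi)^{-p/2}\int_{\R^N}Pe^{-G-\Phi}d\z\Big|\le2^{-\ell-1}.\]

\emph{Step 4: the rational function.} The integers $J,k,m,b$ do not depend on $f$. The coefficients of $P$ and $\Phi$ are polynomials of degree $\ell^{O(1)}$ in those of $f$. They are evaluated by $\ell^{O(1)}$ operations on polynomials in $p$ variables of degree $\ell^{O(1)}$. Under the hypothesis on $f$, we have $\|P\|,\|\Phi\|\le2^{\ell^{O(1)}}$.

Apply Theorem \ref{th-core} with $\Lambda=\ell^{O(p)}$ sufficiently large. Let $c$ be a dyadic number within $2^{-\Lambda}$ of $\frac m2(2\pi)^{-p/2}$. Then $U:=c\sum_\alpha P_\alpha U_\alpha(\Phi)$ and $V:=V(\Phi)$ have the required properties. The time bound holds because determinants of rational matrices can be computed in polynomial time.
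\end{proof}

\subsection{Proof of Theorem \ref{th-one}}\label{proof-one}
\begin{proof}
Below, $L_0,\ldots,L_4$ are integers of order $\ell^{\poly(\nu)}$, chosen one after another. We may assume $\X\neq\emptyset$. After substituting $2^\ell\a$ for $\a$, the set $\{q_1>-1\}$ lies in the unit ball.

By compactness and (E3), we have $|\x|\le2^{L_0}$ on $\X$, and the norms $\|f_j(\x,H(\a,\cdot))\|$ lie in $[2^{-L_0},2^{L_0}]$ on $\X\times\A$. The zero sets of these polynomials are $\gamma$-null. So Theorem \ref{th-rat} and interpolation give polynomials $U(\x,\a)$ and $V(\x,\a)\ge1$, of size $\ell^{\poly(\nu)}$, such that $R:=U/V$ satisfies
\[|R-\kappa|\le\delta/8\qquad\text{on }\X\times\A.\]
Since $V\ge1$ everywhere, $R(\x,\cdot)$ is $2^{L_1}$-Lipschitz on the unit ball for each $\x\in\X$. Put $r:=2^{-L_1}\delta/8$.

Let $\A_\eta:=\{\a:q_i(\a)>-\eta\ \forall i\}$. Consider the supremum of those $\eta\le1$ for which $\A_\eta$ lies within distance $r$ of $\A$. It is positive by compactness. By (E3), we may therefore fix such an $\eta$ of the form $2^{-L_2}$. For $\x\in\X$ and $\varepsilon\in[0,1]$, define
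\[\mathbf Z(\x,\varepsilon):=\{(\a,\theta)\in\R^{t+1}:\ \a\in\A_\eta,\ \ \theta>\varepsilon-\delta/2,\ \ U(\x,\a)-\theta V(\x,\a)>0\}.\]

If $\x\in\X^*_{\varepsilon-\delta}$, then $R(\x,\cdot)<\varepsilon-3\delta/4$ on $\A_\eta$. So $\mathbf Z(\x,\varepsilon)$ is empty.

If $\x\in\X\setminus\X^*_\varepsilon$, then $\kappa(\x,\a_0)\ge\varepsilon$ for some $\a_0\in\A$. The $q_i$ are $2^{\ell^{O(1)}}$-Lipschitz on the ball of radius $2$. So $\A_\eta$ contains a ball about $\a_0$ of radius $2^{-L_3}\le r$, and on this ball $R(\x,\cdot)\ge\varepsilon-\delta/4$. Thus $\mathbf Z(\x,\varepsilon)$ contains the product of this ball with the interval $(\varepsilon-\delta/2,\varepsilon-\delta/4)$. It follows that $\gamma(\mathbf Z(\x,\varepsilon))\ge2^{-L_4}$.

The polynomials in $(\a,\theta)$ that define $\mathbf Z(\x,\varepsilon)$ have norms at most $2^{\ell^{\poly(\nu)}}$. Their norms are also at least $\eta$. Indeed, the $q_i$ have integer coefficients, and in the other two polynomials the coefficient of $\theta$ is $1$ or $-V(\x,0)$. A second application of Theorem \ref{th-rat} therefore gives polynomials $U'(\x,\varepsilon)$ and $V'(\x,\varepsilon)\ge1$ with
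\[|U'/V'-\gamma(\mathbf Z(\x,\varepsilon))|\le2^{-L_4-2}\qquad\text{on }\X\times[0,1].\]
The polynomial $w:=U'-2^{-L_4-1}V'$ is negative in the first case above and positive in the second.
\end{proof}

\end{document}
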